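\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,esint}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\BE}{\mathsf{BE}}
\newcommand{\VD}{\mathsf{VD}}
\newcommand{\PI}{\mathsf{PI}}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Qcal}{\mathcal Q}
\newcommand{\1}{\mathbf 1}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\osc}{osc}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{A phase transition in the Poincar\'e inequality across nodal sets, and the critical H\"older exponent below it}
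\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Let $u\not\equiv0$ solve $\dv(A\nabla u)=0$ in a domain of $\R^n$, $n\ge2$, where $A$ is symmetric, uniformly elliptic and Lipschitz. For the weight $|u|^\beta$ we prove:
\begin{itemize}
\item $\beta\ge1$ $\implies$ the Poincar\'e inequality fails at every zero of $u$;
\item $0<\beta<1$ $\implies$ volume doubling and the Poincar\'e inequality hold locally, however singular the nodal set is.
\end{itemize}
For $0<\beta<1$ we identify the supremum of the H\"older exponents common to all solutions of $\dv(|u|^\beta A\nabla w)=0$, when $u$ vanishes to order at most $d$. It is explicit for $n=2$. For fixed $\beta$, it decays polynomially in $d$ if $n\le3$ and exponentially if $n\ge4$. Taking for $u$ the Vandermonde determinant, we obtain Gaussian heat kernel bounds and the critical H\"older exponent for labelled Dyson Brownian motion with $0<\beta<1$, the regime in which Suzuki and Tashiro disproved the Bakry--\'Emery gradient estimate.
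\end{abstract}

{\small\noindent\textit{Keywords---} Poincar\'e inequality, nodal set, unique continuation, Dyson Brownian motion}

\section{Introduction}
By the work of Grigor'yan, Saloff-Coste and Sturm \cite{Gri91,Sal92,Stu96}, the heat flow on a weighted space $(\R^n,\mu)$ satisfies the parabolic Harnack inequality, and with it two-sided Gaussian bounds, precisely when the following conditions hold uniformly over all balls $B=B_r(x)$:
\begin{itemize}
\item volume doubling:
\begin{equation}\tag{$\VD$}
\mu(2B)\le C_V\,\mu(B);
\end{equation}
\item the Poincar\'e inequality: for Lipschitz $f$, with $f_B=\fint_Bf\,d\mu$,
\begin{equation}\tag{$\PI$}
\int_B|f-f_B|^2d\mu\le C_P\,r^2\int_{4B}|\nabla f|^2d\mu .
\end{equation}
\end{itemize}

Suzuki and Tashiro \cite{ST25} studied the \emph{Dyson space} $(\R^n,|V_n|^\beta dx)$, where $V_n=\prod_{i<j}(x_i-x_j)$. They proved that the Bakry--\'Emery estimate $\BE(0,\infty)$ holds for $\beta\ge1$, whereas $\BE(K,\infty)$ fails for every $K$ if $0<\beta<1$. This raises the question of what regularity survives below the threshold. Even $\PI$ was left undecided \cite[Remark 3.2]{ST25}. The usual sufficient condition, Muckenhoupt's $\mathcal A_2$ \cite{FKS82}, does not settle it, because $|V_n|^{-\beta}$ is not locally integrable once $\beta\ge2/n$.

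We answer this question using only that $V_n$ is harmonic, and so obtain a theory for all weights of this kind. Throughout, $n\ge2$ and $u\not\equiv0$ is a weak solution, in a domain $\Omega\subset\R^n$, of
\begin{equation}\label{e:u}
\dv(A\nabla u)=0,\qquad A=A^{T},\quad \Lambda^{-1}I\le A\le\Lambda I,\quad \operatorname{Lip}(A)\le\Lambda .
\end{equation}
We put $\mu=|u|^\beta dx$. Nothing is assumed about the nodal set $Z=\{u=0\}$.

\begin{theorem}\label{t:PI}
Let $\Omega=B_4$ and $\sup_{B_4}|u|\le e^D\sup_{B_1}|u|$ with $D\ge1$. Then:
\begin{itemize}
\item $\beta\ge1$ $\implies$ $Z$ has zero $(1,2)$-capacity, and $\PI$ fails, whatever $C_P$ is, on every ball $B$ centred on $Z$ with $4B\Subset\Omega$;
\item $0<\beta<1$ $\implies$ $\VD$ and $\PI$ hold on all balls $B_r(x)$ with $x\in B_1$ and $r\le1/8$, with
\[C_V=e^{CD},\qquad C_P=\frac{e^{CD}}{1-\beta},\qquad C=C(n,\Lambda).\]
\end{itemize}
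\end{theorem}

Both the factor $(1-\beta)^{-1}$ and the exponential growth in $D$ are necessary (Remark \ref{r:sharp}). For the global version, let $\gap(\nu)$ be the largest $c$ such that $c\inf_{m\in\R}\int|f-m|^2d\nu\le\int|\nabla f|^2d\nu$ for all Lipschitz $f$. We identify a weight with the measure it defines.

\begin{theorem}\label{t:gap}
Let $0<\beta<1$, and let $-\Delta\phi=\lambda\phi$, with $\lambda>0$ and $\phi\not\equiv0$, on a closed connected Riemannian manifold $M$. Then
\[(1-\beta)e^{-C\sqrt\lambda}\le\gap(|\phi|^\beta)\le(1-\beta)\lambda,\qquad C=C(M).\]
For spherical harmonics of degree $d\ge1$, with absolute constants $c,C>0$:
\begin{itemize}
\item on $\Sph^2$, every $\phi$ satisfies $\gap(|\phi|^\beta)\ge c(1-\beta)d^{-C}$;
\item on $\Sph^3$, some $\phi$ satisfies $\gap(|\phi|^\beta)\le Cd^3e^{-\beta d/8}$.
\end{itemize}
\end{theorem}

For $0<\beta<1$, Theorem \ref{t:PI} gives the Harnack inequality and some H\"older continuity for solutions of
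\begin{equation}\label{e:w}
\dv(|u|^\beta A\nabla w)=0,
\end{equation}
understood as in Definition \ref{d:sob}. The next result finds the critical exponent. For a homogeneous harmonic polynomial $P\ne0$ of degree $k$ on $\R^n$, define $\alpha(P)>0$ by
\[\alpha(P)\big(\alpha(P)+n-2+\beta k\big)=\gap\big(|P|^\beta\text{ on }\Sph^{n-1}\big),\]
and let $\alpha_{n,d}$ be the infimum of $\alpha(P)$ over all such $P$ with $k\le d$.

\begin{theorem}\label{t:hol}
Let $0<\beta<1$ and $d\ge1$. If $u$ vanishes to order at most $d$ at each point, then every solution of \eqref{e:w} lies in $C^{\gamma}_{\rm loc}$ for all $0<\gamma<\alpha_{n,d}$. This statement is false for each $\gamma>\alpha_{n,d}$. Moreover, with $c,C>0$ depending only on $n$:
\begin{itemize}
\item $n=2$: \ $\displaystyle\alpha_{2,d}=\frac d\pi\arccos\Big(\cos\frac\pi d\,\cos\frac{\pi\beta}2\Big)-\frac{\beta d}2\ \sim\ \frac{\pi}{2d}\cot\frac{\pi\beta}2$ \ as $d\to\infty$;
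\item $n=3$: \ $c(1-\beta)d^{-C}\le\alpha_{3,d}\le\alpha_{2,d}$;
\item $n\ge4$: \ $(1-\beta)e^{-Cd}\le\alpha_{n,d}\le Cd^3e^{-\beta d/8}$.
\end{itemize}
\end{theorem}

Let $T_t=e^{tL}$, with $L=\Delta+\beta\nabla\log|V_n|\cdot\nabla$, be the heat semigroup of the Dyson space, and set
\[a_n=\min_{2\le k\le n}\gap\big(|V_k|^\beta e^{-|x|^2/2}\text{ on }\R^k\big).\]

\begin{corollary}\label{c:dyson}
For $0<\beta<1$, the Dyson space satisfies $\VD$ and $\PI$ uniformly on all balls, hence two-sided Gaussian heat kernel bounds. The estimate
\begin{equation}\label{e:sg}
|T_tf(x)-T_tf(y)|\le C\Big(\frac{|x-y|}{\sqrt t}\Big)^\gamma\|f\|_\infty,\qquad t>0,\ f\in L^2\cap L^\infty,
\end{equation}
holds with some $C=C(n,\beta,\gamma)$ if $0<\gamma<a_n$, and fails if $a_n<\gamma\le1$. We have $a_2=1-\beta$, $a_3=\alpha_{2,3}$ and $0<a_n\le2/(2+n\beta)$.
\end{corollary}

We do not treat the endpoints $\gamma=\alpha_{n,d}$ and $\gamma=a_n$, and we do not determine the best power of $d$ when $n=3$.

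\paragraph{Idea of the proof.}
Suppose that a function $f$ of small weighted energy equals $0$ on one large set and $1$ on another. We have
\[\dv\big(A\nabla(fu)\big)=\dv(uA\nabla f)+A\nabla u\cdot\nabla f,\]
and $|\nabla u|^2|u|^{-\beta}$ is locally integrable when $\beta<1$. So $fu$ is close to a solution $h$ of the \emph{unweighted} equation. Then $h$ is small on the first set and $u-h$ is small on the second. Quantitative unique continuation makes both small everywhere, which is absurd since their sum is $u$. This argument never examines the singularities of $Z$.

On $\Sph^2$, unique continuation can be replaced by a much stronger fact: two spherical harmonics of the same degree cannot have nearly disjoint supports. On $\Sph^3$ they can, by concentrating on disjoint great circles. This is why Theorem \ref{t:hol} distinguishes $n=3$ from $n=4$.

\paragraph{The statistical physical viewpoint.}
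Off $Z$, the diffusion associated with $|u|^\beta$, for harmonic $u$, solves $dX_t=\frac\beta2\nabla\log|u|(X_t)\,dt+dB_t$. Thus $|u(X_t)|$ is a time-changed Bessel process of dimension $1+\beta$, which can reach zero only if $\beta<1$. For $u=V_n$ this is the collision threshold of Dyson Brownian motion; see \cite{AS26} for infinitely many particles. Theorem \ref{t:PI} says that as soon as $Z$ can be reached, it can be crossed at every small scale with a uniform cost. The determinant, the Pfaffian and all other multi-affine polynomials are harmonic, so they are covered as well.

\paragraph{$(1,2)$-capacity vs Poincar\'e inequality.}
Positive capacity of the zero set does not suffice for $\PI$. The polynomial $x_1^2-x_2^3$ vanishes simply along a curve, which has positive capacity for every $\beta<1$. However, a uniform $\PI$ near the origin would pass to the blow-up weight $|x_1|^{2\beta}$, for which it fails when $\beta\ge1/2$. So some hypothesis such as \eqref{e:u} is needed.

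\paragraph{Relation to degenerate elliptic theory.}
Garofalo and Lin \cite{GL86} showed that $|u|$ is locally an $\mathcal A_p$ weight for some large $p$. Together with \cite{FKS82}, this gives $\PI$ for small $\beta$. That range shrinks with the vanishing order: for $u=\operatorname{Im}(x_1+ix_2)^d$, the $\mathcal A_2$ condition requires $\beta<2/d$. Near regular points of $Z$, equation \eqref{e:w} was studied by Sire, Terracini and Vita \cite{STV21}. Singular nodal sets are treated by Logunov and Malinnikova \cite{LM15}, Lin and Lin \cite{LL22}, and Terracini, Tortone and Vita \cite{TTV24a,TTV24b}. Their estimates concern solutions with no flux through $Z$, chiefly ratios of two solutions of \eqref{e:u}, which correspond to $\beta=2$. Those solutions are much more regular than the ones allowed here, such as $u|u|^{-\beta}$, the function used in \cite{ST25}. To our knowledge, $\PI$ in the whole range $\beta<1$ and the exponents in Theorem \ref{t:hol} are new.

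\paragraph{Comparison with the unlabelled dynamics.}
On symmetric functions, Dyson Brownian motion satisfies $\BE(0,\infty)$ for every $\beta>0$ \cite{Suz23}, so \eqref{e:sg} holds there with $\gamma=1$ for all $n$. With labels and $\beta<1$, the critical exponent is positive but tends to zero as $n\to\infty$.

\section{\texorpdfstring{$\PI$ fails when $\beta\ge1$}{PI fails when beta is at least 1}}
\subsection{A flux identity}
\begin{definition}\label{d:sob}
For open $U\subset\Omega$, the space $H^{1,2}(U,\mu)$ is the completion of the smooth functions of finite norm under $\big(\int_U(f^2+|\nabla f|^2)d\mu\big)^{1/2}$. A \emph{solution} of \eqref{e:w} in $U$ is a function $w\in H^{1,2}_{\rm loc}(U,\mu)$ with $\int A\nabla w\cdot\nabla\xi\,d\mu=0$ for all $\xi\in C_c^\infty(U)$. A set has \emph{zero $(1,2)$-capacity} if, for each compact subset, there are functions of arbitrarily small norm that are at least $1$ near it.
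\end{definition}

Recall that $u\in C^1$ and that $Z$ is Lebesgue null (see (U2) below). So the gradient of an element of $H^{1,2}$ is its distributional gradient on $U\setminus Z$.

Let $\theta:\R\to\R$ be Lipschitz, and let $\eta\ge0$ be Lipschitz with compact support. Testing \eqref{e:u} with $\eta\,\theta(u)$ gives
\begin{equation}\label{e:flux}
\int\eta\,\theta'(u)\,A\nabla u\cdot\nabla u\,dx=-\int\theta(u)\,A\nabla u\cdot\nabla\eta\,dx .
\end{equation}
For $\beta<1$, take $\theta(s)=\int_0^s\max(|t|,\epsilon)^{-\beta}dt$ and let $\epsilon\downarrow0$. Monotone convergence yields
\begin{equation}\label{e:neg}
\int\eta\,|\nabla u|^2|u|^{-\beta}dx\le\frac{\Lambda^2}{1-\beta}\int|u|^{1-\beta}|\nabla u||\nabla\eta|\,dx .
\end{equation}

\subsection{The proof of Theorem \ref{t:PI} when \texorpdfstring{$\beta\ge1$}{beta is at least 1}}
\begin{proof}
For $0<\epsilon<1$ put
\[\theta_\epsilon(s)=\sgn(s)\min\Big\{1,\frac{\log^+(|s|/\epsilon^2)}{|\log\epsilon|}\Big\}.\]
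Since $\beta\ge1$, we have $|s|^\beta\theta_\epsilon'(s)\le1/|\log\epsilon|$. By \eqref{e:flux} and $|\theta_\epsilon|\le1$,
\[\int\eta\,|\nabla\theta_\epsilon(u)|^2d\mu\le\frac{\Lambda^2}{|\log\epsilon|}\int|\nabla u||\nabla\eta|\,dx\longrightarrow0 .\]
The function $1-|\theta_\epsilon(u)|$ equals $1$ near $Z$ and vanishes where $|u|\ge\epsilon$. Multiplying it by a fixed cut-off shows that $Z$ has zero capacity. Also $\theta_\epsilon(u)\to\sgn u$ boundedly. By the strong maximum principle, $u$ takes both signs in each ball centred on $Z$, so $\PI$ fails there.
\end{proof}

\section{\texorpdfstring{$\PI$ holds for $\beta\in(0,1)$}{PI holds for beta in (0,1)}}
From now on $0<\beta<1$. We use three known facts about \eqref{e:u}. The first and third follow from the almost monotonicity of the frequency function \cite{GL86}; see also \cite{Han94,CNV15}. The second is the propagation of smallness theorem of Logunov and Malinnikova \cite{LM18}.
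\begin{itemize}
\item[(U1)] Under the hypotheses of Theorem \ref{t:PI}, $\sup_{2B}|u|\le e^{CD}\sup_B|u|$ whenever $2B\subset B_2$, with $C=C(n,\Lambda)$.
\item[(U2)] Let $h$ solve \eqref{e:u} in $B_2$ with $|h|\le1$, and let $E\subset B_1$ have Lebesgue measure $|E|\ge\kappa>0$. Then $\sup_{B_1}|h|\le C(\sup_E|h|)^\vartheta$, where $C,\vartheta>0$ depend only on $n,\Lambda,\kappa$.
\item[(U3)] If $u$ vanishes to order at most $d$ at $x_0$, there are $C,r_0>0$ such that $\sup_{B_R(x)}|u|\le C(R/r)^{d+1/2}\sup_{B_r(x)}|u|$ for $|x-x_0|<r_0$ and $0<r\le R<r_0$.
\end{itemize}
In this section the hypotheses of Theorem \ref{t:PI} are in force and $C=C(n,\Lambda)$.

\subsection{Capacity estimate}
\begin{proposition}\label{p:cap}
Let $B$ be a ball of radius $r$ with $4B\subset B_2$, and let $f:2B\to[0,1]$ be Lipschitz. If $\{f=0\}\cap B$ and $\{f=1\}\cap B$ both have Lebesgue measure at least $2^{-n-1}|B|$, then
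\[r^2\fint_{2B}|\nabla f|^2d\mu\ge(1-\beta)e^{-CD}.\]
\end{proposition}
\begin{proof}
Rescale so that $r=1$ and $\sup_{4B}|u|=1$. This does not increase $\Lambda$, and (U1) gives $\sup_B|u|\ge e^{-CD}$.

\medskip
\emph{Step 1. $fu$ is close to a solution.}
Let $h$ solve \eqref{e:u} in $2B$ with $z:=fu-h$ in the unweighted space $H_0^1(2B)$. The maximum principle gives $|h|\le1$ and $|u-h|\le1$. Let $\zeta\in H^1_0(2B)$ solve $-\dv(A\nabla\zeta)=\sgn z$, so that $\|\zeta\|_\infty+\|\nabla\zeta\|_2\le C$. Test the equation of $h$ with $\zeta$ and that of $u$ with $f\zeta$. We get
\[\delta:=\int_{2B}|z|\,dx=\int A\nabla(fu)\cdot\nabla\zeta\,dx=\int A\nabla f\cdot(u\nabla\zeta-\zeta\nabla u)\,dx .\]
By Cauchy--Schwarz, \eqref{e:neg} and the interior gradient bound for $u$,
\begin{equation}\label{e:delta}
\begin{aligned}
\delta^2&\le C\int_{2B}|\nabla f|^2d\mu\int_{2B}\big(|u|^{2-\beta}|\nabla\zeta|^2+|u|^{-\beta}|\nabla u|^2\big)dx\\
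&\le\frac C{1-\beta}\int_{2B}|\nabla f|^2d\mu .
\end{aligned}
\end{equation}

\emph{Step 2. Propagation of smallness.}
On $\{f=0\}$ we have $h=-z$, and on $\{f=1\}$ we have $u-h=z$. By Chebyshev's inequality, each of $|h|$ and $|u-h|$ is at most $C\delta$ on a subset of $B$ of measure at least $2^{-n-2}|B|$. Hence (U2) gives
\[e^{-CD}\le\sup_B|u|\le\sup_B|h|+\sup_B|u-h|\le C\delta^\vartheta .\]
So $\delta\ge e^{-CD}$ with a new $C$. Combine this with \eqref{e:delta} and $\mu(2B)\le|2B|$.
\end{proof}

\subsection{The proof of Theorem \ref{t:PI} when \texorpdfstring{$\beta<1$}{beta is less than 1}}
\begin{proof}
The passage from the capacity estimate to $\PI$ is a telescoping argument in the style of \cite{HK00}. Fix $B=B_r(x_0)$ with $x_0\in B_1$ and $r\le1/8$.

\medskip
\emph{Step 1. Volume doubling.}
Let $S=\sup_{\frac12B}|u|$. By (U1) and the gradient bound, $|u|\le e^{CD}S$ on $2B$ and $|\nabla u|\le e^{CD}S/r$ on $B$. So $|u|\ge S/2$ on a ball of radius $e^{-CD}r$ inside $B$, after enlarging $C$. This gives $\VD$.

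\medskip
\emph{Step 2. Comparison of medians.}
Let $m(B')$ be a median of $f$ on a ball $B'$ with respect to \emph{Lebesgue} measure. Let $B'\subset B''$ have radii $\rho/2$ and $\rho$, with $4B''\subset B_2$. If the two medians differ, truncate $f$ at these two values and map the interval between them affinely onto $[0,1]$. Proposition \ref{p:cap} applies on $B''$ and gives
\[|m(B')-m(B'')|\le\Theta\rho\Big(\fint_{2B''}|\nabla f|^2d\mu\Big)^{1/2},\qquad\Theta^2=\frac{e^{CD}}{1-\beta}.\]
For $x\in B$, apply this along $2B\supset B_r(x)\supset B_{r/2}(x)\supset\cdots$. The medians converge to $f(x)$. With $r_j=2^{-j}r$, we obtain
\begin{equation}\label{e:tel}
|f(x)-m(2B)|\le2\Theta r\Big(\fint_{4B}|\nabla f|^2d\mu\Big)^{1/2}+\Theta\sum_{j\ge0}r_j\Big(\fint_{B_{2r_j}(x)}|\nabla f|^2d\mu\Big)^{1/2}.
\end{equation}

\emph{Step 3. Integration.}
A ball $B_\rho(y)$ is covered by $5^n$ balls of radius $\rho/2$, and each of them is contained in $B_\rho(x)$ for all of its points $x$. Thus $\int_{B\cap B_\rho(y)}\mu(B_\rho(x))^{-1}d\mu(x)\le5^n$. By Fubini's theorem,
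\[\int_B\fint_{B_{2r_j}(x)}|\nabla f|^2d\mu\,d\mu(x)\le5^n\int_{4B}|\nabla f|^2d\mu .\]
Taking the $L^2(B,\mu)$ norm in \eqref{e:tel} proves $\PI$ with $C_P=C\Theta^2$.
\end{proof}

\begin{remark}\label{r:sharp}
On a ball centred on $Z$, the function $u|u|^{-\beta}$ has energy $O(1-\beta)$ by \eqref{e:neg}, while its variance has a positive limit as $\beta\uparrow1$. So the factor $(1-\beta)^{-1}$ is necessary. Next let $u=\cos(kx_1)\cosh(kx_2)$ with $k\ge1$, for which $D=4k$ is admissible. An odd function of $x_2$ equal to $1$ for $x_2\ge1/32$ shows that $C_P\ge ce^{\beta k/32}$ on $B_{1/8}$.
\end{remark}

\begin{remark}\label{r:moser}
By De Giorgi--Nash--Moser theory under $\VD$ and $\PI$ \cite{BM95,HKM93,Stu96}, solutions of \eqref{e:w} in $B_1$ satisfy the interior bound $\sup_Bw^2\le C\fint_{2B}w^2d\mu$ and an interior H\"older estimate. Nonnegative solutions satisfy the Harnack inequality. The constants and the exponent depend only on $n,\Lambda,D,\beta$. For harmonic polynomials of degree at most $d$, one can take $D=d\log8$ after any translation and dilation, by Chebyshev's growth bound. So $\VD$ and $\PI$ then hold uniformly on all balls of $\R^n$.
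\end{remark}

\section{\texorpdfstring{The spectral gap is polynomial on $\Sph^2$ but not on $\Sph^3$}{The spectral gap is polynomial on S2 but not on S3}}
This section proves Theorem \ref{t:gap}. We write $\mu=|\phi|^\beta{\rm vol}$. Integrals without an indicated measure are unweighted.

\subsection{General manifolds and the three-sphere}
The function $\phi(x)e^{\sqrt\lambda t}$ is harmonic on $M\times\R$. In the charts of a finite atlas of $M$, and near $t=0$, it satisfies the hypotheses of Theorem \ref{t:PI} with $D=C\sqrt\lambda$, by the doubling estimate of Donnelly and Fefferman \cite{DF88}. Apply that theorem to functions independent of $t$, and note that $e^{\beta\sqrt\lambda t}$ varies by a factor of at most $e^{C\sqrt\lambda}$. For balls $B\subset M$ of radius $r\le r_0(M)$, we get
\begin{equation}\label{e:locM}
\mu(2B)\le e^{C\sqrt\lambda}\mu(B),\qquad\int_B|f-f_B|^2d\mu\le\frac{e^{C\sqrt\lambda}}{1-\beta}r^2\int_{CB}|\nabla f|^2d\mu .\end{equation}
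Cover $M$ by finitely many balls of radius $r_0/2$. If two of them meet, their doubles share a ball of radius $r_0/2$, whose measure is at least $e^{-C\sqrt\lambda}\mu(M)$. Comparing averages along chains of these balls gives $\gap(\mu)\ge(1-\beta)e^{-C\sqrt\lambda}$.

The proof of \eqref{e:neg} now gives, for Lipschitz $\eta\ge0$,
\begin{equation}\label{e:negM}
(1-\beta)\int\eta|\nabla\phi|^2|\phi|^{-\beta}\le\int|\nabla\eta||\nabla\phi||\phi|^{1-\beta}+\lambda\int\eta|\phi|^{2-\beta}.
\end{equation}
Taking $\eta=1$, we see that $\phi|\phi|^{-\beta}$ belongs to $H^{1,2}(M,\mu)$ and has Rayleigh quotient at most $(1-\beta)\lambda$. Its $\mu$-integral is $\int\phi=0$. This proves the upper bound.

On $\Sph^3\subset\mathbb C^2$, take $\phi=\operatorname{Re}(z_1^d+z_2^d)$ and $f=\chi(|z_1|^2-|z_2|^2)$, where $\chi$ is odd, smooth and equal to $1$ on $[1/2,1]$. By symmetry, $\int f\,d\mu=0$. Where $\nabla f\ne0$ we have $|\phi|\le2(3/4)^{d/2}$. On a ball of radius $c/d$ about $(1,0)$ we have $f=1$ and $\phi\ge1/2$. Hence $\gap(\mu)\le Cd^3(3/4)^{\beta d/2}\le Cd^3e^{-\beta d/8}$.

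\subsection{Isoperimetric estimate on the two-sphere}
Let $\Hcal_d$ be the space of real spherical harmonics of degree $d\ge1$ on $\Sph^2$, and let $\lambda=d(d+1)$. We write $X\lesssim Y$ if $X\le Cd^CY$ with an absolute constant $C$, and $|F|$ for the area of $F$. The first lemma quantifies the classical injectivity of multiplication on $\operatorname{Sym}^2\Hcal_d$, which underlies the rigidity of minimal immersions of $\Sph^2$; see \cite{dCW71}.

\begin{lemma}\label{l:prod}
If $\psi,\psi'\in\Hcal_d$, then $\|\psi\|_\infty\|\psi'\|_\infty\lesssim\|\psi\psi'\|_1$.
\end{lemma}
\begin{proof}
In this proof we normalise the area to be $1$. Let $\mathsf M:\operatorname{Sym}^2\Hcal_d\to L^2$ be multiplication. The operator $\mathsf M\mathsf M^*$ has kernel $(2d+1)^2P_d(x\cdot y)^2$, where $P_d$ is the Legendre polynomial. Put $b_j=4^{-j}\binom{2j}j$. By the Funk--Hecke formula and Adams' formula \cite{Ada78}, its eigenvalue on $\Hcal_{2k}$, for $0\le k\le d$, is
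\[\frac{(2d+1)^2}2\int_{-1}^1P_d^2P_{2k}=\frac{(2d+1)^2}{2d+2k+1}\cdot\frac{b_k^2\,b_{d-k}}{b_{d+k}}\ge\frac14 .\]
Here we used that $b_j$ decreases and $b_k^2\ge1/(4k+1)$. These eigenspaces have total dimension $(d+1)(2d+1)=\dim\operatorname{Sym}^2\Hcal_d$, so $\mathsf M^*\mathsf M\ge1/4$. Applying this to $\frac12(\psi\otimes\psi'+\psi'\otimes\psi)$ gives
\[\tfrac18\|\psi\|_2^2\|\psi'\|_2^2\le\|\psi\psi'\|_2^2\le\|\psi\|_\infty\|\psi'\|_\infty\|\psi\psi'\|_1 .\]
Finally, $\|\psi\|_\infty^2\le(2d+1)\|\psi\|_2^2$, and likewise for $\psi'$.
\end{proof}

Fix $\phi\in\Hcal_d$ with $\max|\phi|=1$. Following Dong \cite{Don92}, set
\[q=|\nabla\phi|^2+\tfrac\lambda2\phi^2 .\]

\begin{lemma}\label{l:iso}
Let $E\subset\Sph^2$ be open with smooth boundary, and let $T,a>0$. If both $E$ and $E^c$ meet $\{|\phi|>T\}$ in a set of area at least $a$, then
\[T\sqrt a\lesssim J:=\int_{\partial E}\sqrt q .\]
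\end{lemma}
\begin{proof}
\emph{Step 1. $\phi\1_E$ is close to $\Hcal_d$.}
Let $\Pi_l$ be the projection onto $\Hcal_l$, let $\lambda_l=l(l+1)$, and put $z=\phi\1_E-\Pi_d(\phi\1_E)$. We claim that, for every Borel set $F$,
\begin{equation}\label{e:weak}
\int_F|z|\lesssim|F|^{1/2}J .
\end{equation}
Let $g=\1_F\sgn z$ and $\zeta=\sum_{l\ne d}(\lambda-\lambda_l)^{-1}\Pi_lg$. Green's formula gives
\[\int_F|z|=\int_E\phi\,(\Delta+\lambda)\zeta=\int_{\partial E}(\phi\,\partial_\nu\zeta-\zeta\,\partial_\nu\phi)\le2\|\zeta\|_{C^1}J .\]
Let $\zeta_0=(1-\Delta)^{-1}g$. The kernel of $(1-\Delta)^{-1}$ and its gradient are $O(1/\operatorname{dist})$, so $\|\zeta_0\|_{C^1}\le C|F|^{1/2}$. The function $\zeta+\zeta_0$ is obtained from $g$ by the spectral multiplier
\[\frac{1+\lambda}{(\lambda-\lambda_l)(1+\lambda_l)}\quad(l\ne d),\qquad\frac1{1+\lambda}\quad(l=d).\]
Since $|\lambda-\lambda_l|\ge1$ for $l\ne d$, its modulus is at most $(2+\lambda)^2(1+\lambda_l)^{-2}$. Thus $\|\zeta+\zeta_0\|_{C^1}\le C\|\zeta+\zeta_0\|_{H^4}\lesssim|F|^{1/2}$. This proves \eqref{e:weak}.

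\medskip
\emph{Step 2. One side is small.}
Put $\psi_1=\Pi_d(\phi\1_E)$ and $\psi_0=\phi-\psi_1$. Then $\psi_1=-z$ on $E^c$ and $\psi_0=z$ on $E$, so $\|\psi_0\psi_1\|_1\le\|z\|_1\max_i\|\psi_i\|_\infty$. Lemma \ref{l:prod} and \eqref{e:weak} give $\min_i\|\psi_i\|_\infty\lesssim J$.

Now $\phi=\psi_1+z$ on $E$ and $\phi=\psi_0-z$ on $E^c$. On the side corresponding to the smaller $\psi_i$, choose $F\subset\{|\phi|>T\}$ with $|F|=a$. Then $Ta\le\int_F|\phi|\lesssim(a+\sqrt a)J\lesssim\sqrt a\,J$.
\end{proof}

\subsection{The proof of the polynomial bound}
\begin{proof}
The plan is to turn Lemma \ref{l:iso} into an energy bound by the method of extremal length, and then to apply Maz'ya's truncation argument \cite{Maz11}. It suffices to consider smooth $f$. In Steps 1--3 we fix $0<T\le1/2$.

\medskip
\emph{Step 1. A conformal metric.}
Let $H$ be the trace-free Hessian of $\phi$. As in \cite{Don92}, Bochner's formula in dimension two gives
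\[\Delta q=2|H|^2+(2-\lambda)|\nabla\phi|^2,\qquad|\nabla q|^2=|2H\nabla\phi|^2=2|H|^2|\nabla\phi|^2 .\]
Put $\tilde q=q+T^2$. Since $\tilde q\ge|\nabla\phi|^2$, it follows that $\Delta\log\tilde q\ge-\lambda$.

Let $\tilde g$ be $\tilde q$ times the round metric. Its curvature measure has density $1-\frac12\Delta\log\tilde q\le1+\lambda/2$ with respect to round area. By Gauss--Bonnet, the total negative curvature $\omega^-$ of $\tilde g$ is at most $2\pi\lambda$. The Fiala--Hartman inequality \cite{Har64,SST03} says that a ball of radius $r$ in a complete surface has area at most $(\pi+\omega^-/2)r^2$. So $\tilde g$-balls of radius $r$ have $\tilde g$-area $\lesssim r^2$.

The function $q$ is the restriction of a polynomial of degree at most $2d$, and $\max q\ge1$. Choose a regular value $t\in(T^2,2T^2)$ of $q$. The curve $\{q=t\}$ has $\lesssim1$ components by the Milnor--Thom bound, and round length at most $Cd$ by Crofton's formula. Pick one point on each component, and let $\delta$ be the $\tilde g$-distance to this finite set ($\delta=\infty$ if it is empty). From a point of $\{q\le T^2\}$, we can follow a shortest round arc to the curve and then follow the curve, staying in $\{q\le t\}$. Hence
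\[\{q\le T^2\}\subset\{\delta\le R\},\qquad R=CdT\ge T .\]
Let $U_j=\{\delta<jR\}$. The area bound, together with $|\nabla\phi|\le\sqrt{\tilde q}$ and $|\phi|\le\sqrt q$, yields
\begin{equation}\label{e:U}
\int_{U_3}\tilde q\lesssim T^2,\qquad\sup_{U_3}|\phi|\lesssim T .
\end{equation}

\emph{Step 2. A test density.}
Define $\varrho=\1_{\{q>T^2\}}+T^{-1}\sqrt q\,\1_{U_2}$. We show that
\begin{equation}\label{e:rho}
\int\varrho^2|\phi|^{-\beta}\lesssim\frac{T^{-\beta}}{1-\beta}.
\end{equation}
Use \eqref{e:negM} with $\eta=\min\{1,(3-\delta/R)^+\}$, for which $|\nabla\eta|\le R^{-1}\sqrt{\tilde q}\,\1_{U_3}$. With \eqref{e:U}, this gives $\int_{U_2}q|\phi|^{-\beta}\lesssim T^{2-\beta}/(1-\beta)$, which handles the second term of $\varrho$.

For the first term, the region $\{|\phi|\ge T/\sqrt\lambda\}$ contributes $\lesssim T^{-\beta}$. On the rest of $\{q>T^2\}$ we have $|\nabla\phi|\ge T/\sqrt2$. Regular level curves of $\phi$ have length at most $Cd$. By the coarea formula, this part contributes at most $CdT^{-1}\int_{-T}^T|s|^{-\beta}ds$. This proves \eqref{e:rho}.

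\medskip
\emph{Step 3. Separating curves are long.}
Let $s_0<s_1$, and suppose that $\{f\le s_0\}$ and $\{f\ge s_1\}$ both meet $\{|\phi|>T\}$ in area at least $a>0$. We claim that
\begin{equation}\label{e:len}
\int_{\{f=s\}}\varrho\gtrsim\sqrt a\qquad\text{for each regular value }s\in(s_0,s_1).
\end{equation}
The level set is a finite union of disjoint closed curves. Call such a curve \emph{free} if it lies in $\{q>T^2\}$. If the free curves have total length at least $\sqrt a$, then \eqref{e:len} holds.

Otherwise, the spherical isoperimetric inequality shows that the smaller discs bounded by the free curves have total area at most $a/(2\pi)$. Let $E$ be the symmetric difference of $\{f>s\}$ with all these discs. Up to a null set, $E$ is open and its boundary $\sigma$ is the union of the curves that are not free. Lemma \ref{l:iso}, with $a/2$ in place of $a$, gives $\int_\sigma\sqrt q\gtrsim T\sqrt a$. If $\sigma\subset U_2$, this proves \eqref{e:len}.

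If $\sigma\not\subset U_2$, one of its curves joins $\{\delta\le R\}$ to $\{\delta\ge2R\}$. It contains an arc in $\{R<\delta<2R\}$ of $\tilde g$-length at least $R$. On this arc $q>T^2$, so $q\ge\tilde q/2$. Its $\varrho$-length is therefore at least $R/(\sqrt2T)\gtrsim\sqrt a$. So \eqref{e:len} holds in all cases.

Integrate \eqref{e:len} in $s$. The coarea formula, Cauchy--Schwarz and \eqref{e:rho} give
\begin{equation}\label{e:key}
(s_1-s_0)^2\,T^\beta a\lesssim\frac1{1-\beta}\int_{\{s_0<f<s_1\}}|\nabla f|^2d\mu .
\end{equation}

\emph{Step 4. Very small sets.}
By Bernstein's inequality $|\nabla\phi|\le d$, the set $G=\{|\phi|>1/2\}$ has area at least $cd^{-2}$. Choose $r=e^{-Cd}\le r_0$ so small that $e^{C\sqrt\lambda}r^2\le1$ in \eqref{e:locM}. Iterating the doubling inequality $O(d)$ times, we find $\kappa=e^{-Cd^2}$ such that all balls of radius $r$ have $\mu$-measure at least $2\kappa$.

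If $g$ is Lipschitz and $\mu(g\ne0)\le\kappa$, then $\int_Bg^2d\mu\le2\int_B|g-g_B|^2d\mu$ on each such ball. Summing \eqref{e:locM} over a cover of bounded overlap gives
\begin{equation}\label{e:FK}
\int g^2d\mu\le\frac C{1-\beta}\int|\nabla g|^2d\mu .
\end{equation}

\emph{Step 5. Truncation.}
Subtract from $f$ a median of $f$ on $G$ with respect to area. For $s>0$ put
\[e(s)=\frac1{1-\beta}\int_{\{s/2<f<s\}}|\nabla f|^2d\mu .\]
We have $|\{f\le0\}\cap G|\gtrsim1$. So \eqref{e:key}, with $s_0=s/2$ and $s_1=s$, gives
\[s^2T^\beta\,\big|\{f\ge s,\ |\phi|>T\}\big|\lesssim e(s)\]
for $0<T\le1/2$, and hence for $0<T\le1$. Substitute $\tau=T^\beta$ and split the following integral at $\tau=\kappa/(8\pi)$:
\[\mu(f\ge s)=\int_0^1\big|\{f\ge s,\ |\phi|^\beta>\tau\}\big|\,d\tau\le\frac\kappa2+Cd^C\,\frac{e(s)}{s^2}\log\frac{8\pi}\kappa .\]
As $\log(8\pi/\kappa)\lesssim1$, we get $s^2\mu(f\ge s)\lesssim e(s)$ whenever $\mu(f\ge s)\ge\kappa$. Let $s_*$ be the supremum of such $s$, or $0$ if there is none. Then
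\[\int\min(f^+,s_*)^2d\mu=\int_0^{s_*}2s\,\mu(f\ge s)\,ds\lesssim\int_0^\infty e(s)\frac{ds}s\le\frac{\log2}{1-\beta}\int|\nabla f|^2d\mu .\]
Since $\mu(f>s_*)\le\kappa$, the remainder $(f-s_*)^+$ is controlled by \eqref{e:FK}. The same argument applies to $-f$. Thus $\int f^2d\mu\lesssim(1-\beta)^{-1}\int|\nabla f|^2d\mu$, which completes the proof of Theorem \ref{t:gap}.
\end{proof}

\section{\texorpdfstring{The critical H\"older exponent is $\alpha_{n,d}$}{The critical H\"older exponent}}
For a harmonic polynomial $Q\ne0$, a \emph{$Q$-solution} is a solution of \eqref{e:w} with $u=Q$ and $A=I$. We write $\|Q\|=\sup_{B_1}|Q|$.

\subsection{Oscillation estimates}
\begin{lemma}\label{l:cone}
Let $P\ne0$ be a homogeneous harmonic polynomial of degree $k\le d$. Then
\[\alpha(P)=\gap\big(|P|^\beta e^{-|x|^2/2}\big)\le1,\]
and there is a nonzero $P$-solution that is homogeneous of degree $\alpha(P)$. Every bounded $P$-solution $w$ in $B_1$ satisfies
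\[\osc_{B_\rho}w\le C(n,d,\beta)\,\rho^{\alpha(P)}\osc_{B_1}w,\qquad0<\rho<1 .\]
\end{lemma}
\begin{proof}
By \eqref{e:locM} and the Rellich theorem under $\VD$ and $\PI$ \cite{HK00}, the weighted Laplacian of $(\Sph^{n-1},|P|^\beta)$ has an orthonormal eigenbasis $Y_j$. Write its eigenvalues as $\alpha_j(\alpha_j+n-2+\beta k)$, with $0=\alpha_0<\alpha_1=\alpha(P)\le\alpha_2\le\cdots$.

In polar coordinates, $r^{\alpha_j}Y_j$ is a $P$-solution away from the origin. It is also one across the origin, since it has locally finite energy and a point has zero capacity. Multiplying these functions by Laguerre polynomials of degree $m\ge0$ in $r^2/2$, with parameter $\alpha_j+(n+\beta k)/2-1$, gives a complete eigenbasis for the weight $|P|^\beta e^{-r^2/2}$. The eigenvalues are $\alpha_j+2m$, so the gap is $\min\{\alpha(P),2\}$. This weight is even, and its normalised second moment is $n+\beta k$. Testing with the coordinate functions shows that the gap is at most $1$.

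Finally, test the equation of $w$ with $\chi(r)Y_j$, where $\chi\in C_c^\infty(0,1)$. The $j$-th coefficient of $w$ solves an Euler equation whose bounded solutions are $c_jr^{\alpha_j}$. Parseval's identity gives
\[\fint_{B_\rho}|w-c_0|^2d\mu\le\rho^{2\alpha(P)}\fint_{B_1}|w-c_0|^2d\mu .\]
The oscillation bound follows from Remark \ref{r:moser}.
\end{proof}

\begin{lemma}\label{l:stab}
Let $(A_j,u_j)$ satisfy the hypotheses of Theorem \ref{t:PI} with the same $\Lambda$ and $D$. Suppose that $A_j\to I$ and $u_j\to Q$ uniformly on $B_2$, where $Q\ne0$ is a harmonic polynomial. If $w_j:B_1\to[0,1]$ solve the corresponding equations \eqref{e:w}, then a subsequence converges locally uniformly to a $Q$-solution.
\end{lemma}
\begin{proof}
Remark \ref{r:moser} gives a locally uniform subsequential limit $w$. Put $\mu_j=|u_j|^\beta dx$. By Caccioppoli's inequality, the $\mu_j$-energies of $w_j$ are locally bounded.

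Fix $U\Subset B_1$. For small $s$, cover $U$ by balls $B^i$ of radius $s$ such that the balls $12B^i$ have bounded overlap. Take a subordinate smooth partition of unity $\theta_i$ with $|\nabla\theta_i|\le C/s$, and set $S_{j,s}=\sum_i\theta_i\fint_{B^i}w_j\,d\mu_j$. By $\VD$ and $\PI$,
\[|\nabla S_{j,s}|^2\le C\fint_{12B^i}|\nabla w_j|^2d\mu_j\quad\text{on }B^i\cap U .\]
So $\int_U|\nabla S_{j,s}|^2d\mu_j$ is bounded independently of $j$ and $s$. Letting $j\to\infty$ gives smooth functions of bounded $|Q|^\beta$-energy, which converge uniformly to $w$ as $s\to0$. Hence $w\in H^{1,2}(U,|Q|^\beta)$.

The fields $|u_j|^{\beta/2}\nabla w_j$ are bounded in $L^2(U)$. Their weak limit is $|Q|^{\beta/2}\nabla w$, as one sees on compact subsets of $\{Q\ne0\}$. So the equation passes to the limit.
\end{proof}

The next proof counts the scales at which a polynomial is far from homogeneous, as in the quantitative stratification of \cite{CNV15}.

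\begin{proposition}\label{p:poly}
Let $\Qcal$ be a closed set of harmonic polynomials of degree at most $d$ and norm $1$. Assume that it is invariant under $Q\mapsto Q^{r}:=Q(r\,\cdot)/\|Q(r\,\cdot)\|$ for $0<r<1$. Let
\[0<\gamma<\alpha(\Qcal):=\inf\{\alpha(P):P\in\Qcal\text{ homogeneous}\}.\]
Then there is $C$ such that $\osc_{B_r}w\le Cr^\gamma\osc_{B_1}w$ for all $Q\in\Qcal$, all bounded $Q$-solutions $w$ in $B_1$ and all $0<r<1$.
\end{proposition}
\begin{proof}
Choose $\rho\in(0,1)$ with $C(n,d,\beta)\rho^{\alpha(\Qcal)}<\rho^\gamma$. There is $\epsilon>0$ such that
\begin{equation}\label{e:good}
\osc_{B_\rho}w\le\rho^\gamma\osc_{B_1}w
\end{equation}
whenever $Q\in\Qcal$ is within $\epsilon$ of a homogeneous polynomial. Indeed, by Lemma \ref{l:stab}, a normalised sequence of counterexamples with $\epsilon\to0$ would have a limit contradicting Lemma \ref{l:cone}.

Write $Q=\sum_kQ_k$ as a sum of homogeneous parts. If $Q^{\rho^j}$ is not within $\epsilon$ of a homogeneous polynomial, then its two largest parts are comparable. That is, for some $k\ne l$, the ratio $\rho^{j(k-l)}\|Q_k\|/\|Q_l\|$ lies in a compact subinterval of $(0,\infty)$ depending only on $d$ and $\epsilon$. This happens for at most $C(d,\epsilon,\rho)$ values of $j$. Apply \eqref{e:good} at all other scales $\rho^j$, and use the monotonicity of the oscillation at the exceptional ones.
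\end{proof}

\subsection{The proof of Theorem \ref{t:hol}}
\begin{proof}
\emph{Step 1. Regularity and optimality.}
Fix $x_0\in\Omega$ and $0<\gamma<\gamma'<\alpha_{n,d}$. After a linear change of variables, $A(x_0)=I$. Apply Proposition \ref{p:poly} with exponent $\gamma'$ to the set of all harmonic polynomials of degree at most $d$ and norm $1$. Choose $\rho\in(0,1)$ with $C\rho^{\gamma'}<\rho^\gamma$. We claim that, for $x$ near $x_0$ and small $r$,
\[\osc_{B_{\rho r}(x)}w\le\rho^\gamma\osc_{B_r(x)}w .\]
Suppose this fails along $x_j\to x_0$ and $r_j\to0$. Normalise $u(x_j+r_j\,\cdot)$ to have supremum norm $1$ on $B_1$. By (U3), interior estimates and Liouville's theorem, a subsequence converges locally uniformly to a harmonic polynomial of degree at most $d$ and norm $1$. Normalise $w(x_j+r_j\,\cdot)$ to have infimum $0$ and supremum $1$ on $B_1$. The limit given by Lemma \ref{l:stab} has oscillation at least $\rho^\gamma$ on $B_\rho$, contradicting Proposition \ref{p:poly}. Iterating the claim shows that $w\in C^\gamma$ near $x_0$.

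If $\gamma>\alpha_{n,d}$, choose $u=P$ of degree at most $d$ with $\alpha(P)<\gamma$. The homogeneous solution of Lemma \ref{l:cone} is not $\gamma$-H\"older at the origin.

\medskip
\emph{Step 2. The plane.}
Up to rotation and scaling, $P=r^k\sin k\theta$ for $k\ge1$. With $s=k\theta$ and $a=\alpha/k$, the eigenvalue equation on the circle is
\[(|\sin s|^\beta y')'+a(a+\beta)|\sin s|^\beta y=0,\qquad y\text{ of period }2k\pi .\]
Since $|\sin s|^{\pm\beta}$ are integrable, this is a regular Sturm--Liouville problem, in which $y$ and $|\sin s|^\beta y'$ are continuous. The transfer matrix over $[0,\pi]$ has determinant $1$. Its diagonal entries are equal, by the symmetry $s\mapsto\pi-s$. So half its trace is $y(\pi)$, where
\[y(s)={}_2F_1\big(-a,\,a+\beta;\,\tfrac{1+\beta}2;\,\sin^2\tfrac s2\big)\]
is the solution with initial data $(1,0)$. Gauss' summation formula and the reflection formula give
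\[y(\pi)=\frac{\Gamma(\frac{1+\beta}2)\Gamma(\frac{1-\beta}2)}{\Gamma(\frac{1+\beta}2+a)\Gamma(\frac{1-\beta}2-a)}=\frac{\cos\pi(a+\beta/2)}{\cos(\pi\beta/2)} .\]
A nonzero solution of period $2k\pi$ exists exactly when this equals $\cos(\pi j/k)$ for an integer $j$. It decreases strictly from $1$ to $-1$ as $a$ runs over $[0,1-\beta]$, so the first positive eigenvalue corresponds to $j=1$. Therefore
\[\alpha(P)=\frac{F(\pi/k)-F(0)}{\pi/k},\qquad F(t)=\arccos\Big(\cos t\,\cos\frac{\pi\beta}2\Big).\]
This equals $1-\beta$ for $k=1$ and $k=2$. It decreases for $k\ge2$, because $F$ is convex on $[0,\pi/2]$. As $\alpha(1)=1$, the formula for $\alpha_{2,d}$ follows. Its asymptotics come from $F'(0)=0$ and $F''(0)=\cot(\pi\beta/2)$.

\medskip
\emph{Step 3. Higher dimensions.}
Since $\alpha(P)\le1$, the definition of $\alpha(P)$ gives
\[\alpha(P)\ge\frac{\gap(|P|^\beta\text{ on }\Sph^{n-1})}{n-1+d}.\]
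Both lower bounds now follow from Theorem \ref{t:gap}. The gap of a product measure is the minimum of the gaps of its factors. By Lemma \ref{l:cone}, adding a variable on which $P$ does not depend leaves $\alpha(P)$ unchanged. So $\alpha_{n+1,d}\le\alpha_{n,d}$. The example on $\Sph^3$ bounds $\alpha_{4,d}$, and the upper bounds follow.
\end{proof}

\subsection{The proof of Corollary \ref{c:dyson}}
\begin{proof}
The polynomial $V_n$ is harmonic, because $\Delta V_n$ is antisymmetric of smaller degree. Remark \ref{r:moser} gives $\VD$ and $\PI$, and \cite{Stu96} gives the Gaussian bounds. Write $g_k=\gap(|V_k|^\beta e^{-|x|^2/2})$. By Lemma \ref{l:cone}, $0<g_k\le g_1=1$.

\medskip
\emph{Step 1. The estimate below $a_n$.}
Let $\Qcal$ be the closure of the set of normalised polynomials $y\mapsto V_n(x+ry)$, for $x\in\R^n$ and $r>0$. Along a convergent sequence we may assume that each $(x_i-x_j)/r$ has a limit $c_{ij}\in[-\infty,\infty]$. Finiteness of $c_{ij}$ is an equivalence relation on the indices. The limit polynomial is a multiple of the product of $c_{ij}+y_i-y_j$ over equivalent pairs $i<j$. So the homogeneous elements of $\Qcal$ are products of Vandermonde determinants in disjoint sets of variables. By Lemma \ref{l:cone} and tensorisation, $\alpha(\Qcal)=a_n$.

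Let $0<\gamma<\gamma'<a_n$, $\|f\|_\infty\le1$ and $w=T_1f$. The Gaussian bound for the time derivative of the heat kernel \cite{Stu95} gives $\|Lw\|_\infty\le C$. On $B_r(x)$, write $w=h+v$, where $h$ is a $V_n$-solution and $v$ has zero boundary values. Under $\VD$ and $\PI$ we have $\|v\|_\infty\le Cr^2\|Lw\|_\infty$ \cite{BM95}. Proposition \ref{p:poly}, applied to $h$, gives
\[\osc_{B_{\rho r}(x)}w\le C\rho^{\gamma'}\osc_{B_r(x)}w+Cr^2,\qquad0<\rho<1 .\]
Choose $\rho$ with $C\rho^{\gamma'}\le\rho^\gamma$ and iterate from $r=1$. This proves \eqref{e:sg} for $t=1$, and scaling gives it for all $t$.

\medskip
\emph{Step 2. Failure above $a_n$.}
Suppose that \eqref{e:sg} holds for some $\gamma\in(a_n,1]$. Choose $k$ with $g_k=a_n$, and regard $P=V_k(y_1,\dots,y_k)$ as a polynomial on $\R^n$. Let $h$ be its homogeneous solution of degree $a_n$, and let $f=\eta h$ with a smooth radial cut-off $\eta$ equal to $1$ near $0$. By homogeneity, $g:=|P|^{-\beta}\dv(|P|^\beta\nabla f)$ is $h$ times a smooth compactly supported radial function. In particular, $g$ is bounded.

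Take $x$ whose only coincidences are $x_1=\dots=x_k$. Then $V_n(x+ry)$ is a constant multiple of $P(y)G_r(y)$, where $G_r\to1$ in $C^1_{\rm loc}$ as $r\to0$. The semigroup $T^r_t$ of the weight $|PG_r|^\beta$ satisfies \eqref{e:sg} with the same constant. For small $r$, its generator maps $f$ to $g+\epsilon_r$, where $\epsilon_r=\beta\nabla\log G_r\cdot\nabla f$ tends to $0$ in $L^2(|PG_r|^\beta)$. Hence
\[f=\Big(T_1^rf-\int_0^1T_t^rg\,dt\Big)-\int_0^1T_t^r\epsilon_r\,dt .\]
The bracket is bounded in $C^\gamma$ uniformly in $r$, and the $L^2$ norm of the last term tends to $0$. So $f$ is $\gamma$-H\"older, which is false at the origin.

\medskip
\emph{Step 3. The values of $a_n$.}
The centre of mass splits off as a standard Gaussian factor, so $g_k$ can be computed on the hyperplane $\{\sum_ix_i=0\}$. For $k=3$, the restriction of $V_3$ is a homogeneous harmonic cubic in the plane. The planar computation therefore gives $g_2=1-\beta$ and $g_3=\alpha_{2,3}\le g_2$. For general $k$, the normalised second moment on the hyperplane is $(k-1)(1+k\beta/2)$. Testing with linear functions gives $g_k\le2/(2+k\beta)$.
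\end{proof}

\end{document}
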